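\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{u^{\dag}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Empirical Bayesian inversion with an arbitrary operator]
{Optimal adaptive posterior contraction for empirical Bayesian inversion with an arbitrary forward operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal adaptive posterior contraction rate over a Hilbert scale for every linear inverse problem with bounded forward operator and Gaussian white noise. No relation between the operator and the scale is assumed, and the truth need not be self-similar. An empirical Bayes posterior with centered Gaussian priors attains the rate at all regularities, and any procedure can improve its order only on a null set of regularities. The underlying bounds hold at each noise level, with absolute constants. The rate exceeds the minimax rate by at most a factor of order $\sqrt{\log\log n}$, and an iterated logarithm does occur. We also show that the diagonal likelihood of Jia, Peng and Gao gives the exact minimax rate in their setting, without self-similarity and without their logarithmic and polynomial losses.
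\end{abstract}

\maketitle

\section{Introduction}

In a Bayesian inverse problem the forward operator comes from the experiment, while smoothness is measured in a scale chosen by the user. There is usually no reason for the two to fit together. This paper asks how well a posterior can adapt to unknown smoothness when nothing is assumed about their relation.

Let $H$ be a separable real Hilbert space with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, and let $\cT$ be a known bounded linear operator on $H$. After whitening the noise, we observe
\begin{equation}\label{model}
d=\cT\ud+n^{-1/2}\eta,
\end{equation}
where $\eta$ is Gaussian white noise. Let $(\cH^\gamma)$ be the Hilbert scale of a compact positive definite operator $\cC$, and let $B_\gamma(R)$ be the closed ball of radius $R$ in $\cH^\gamma$. A \emph{procedure} is a probability measure $\nu_n^d$ on $H$ that depends measurably on $d$. Posteriors, empirical Bayes posteriors and point estimators are all procedures.

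\textbf{Definition 1.} A sequence of procedures contracts over $B\subset H$ with rate $\epsilon_n$ if
\[
\sup_{\ud\in B}\EE_{\ud}\nu_n^d\{u:\|u-\ud\|>M_n\epsilon_n\}\to0\qquad\text{whenever }M_n\to\infty .
\]

For simultaneously diagonal operators, rates for Gaussian priors were found by Knapik et al.\ \cite{KVZ}, and empirical Bayes adaptation up to slowly varying factors was proved in \cite{KSVZ}. Rousseau and Szab\'o \cite{RS} give a general theory of marginal likelihood selection. In the non-diagonal case one usually imposes a link condition such as
\begin{equation}\label{link}
\|\cT u\|\asymp\|u\|_{\cH^{-(\Delta-1)}},\qquad u\in H,
\end{equation}
see \cite{ALS,Mathe}. Under this condition, Gugushvili, van der Vaart and Yan \cite{GVY} obtain adaptation with series priors and Gaussian mixtures. Trabs \cite{Trabs} selects a truncation level by Lepski's method, at a logarithmic cost. Giordano and Szab\'o \cite{GS} recently obtained adaptive rates, up to logarithms, for nonlinear problems satisfying forward and H\"older stability estimates.

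Our starting point is the main theorem of Jia, Peng and Gao \cite{JPG}. They use the priors $\cN(0,\cC^\alpha)$, where $\cC$ has eigenvalues of order $i^{-2p/h}$, and estimate $\alpha$ from the likelihood of an artificial diagonal problem. They assume \eqref{link}, several further operator inequalities, $\gamma\ge1$, and self-similarity of $\cT\ud$. For $\ud\in\cH^\gamma$, some $c>0$ and every $\epsilon>0$, they prove the rate
\begin{equation}\label{old}
(\log n)^{c}\,n^{-\frac{p\gamma}{h+2p(\gamma+\Delta-1)+\epsilon}}.
\end{equation}

We improve this theorem in two ways. The main one is to remove all assumptions linking $\cT$ to $\cC$. For every bounded $\cT$ we define a rate $\epsilon_n(\gamma)$, construct an empirical Bayes posterior that attains it for all $\gamma>0$ (Theorem \ref{upper}), and prove a matching lower bound for that same operator (Theorem \ref{lower}). The priors used here depend on $\cT$ and $n$, and the regularity is selected by comparing posterior means. Secondly, under \eqref{link} we keep the priors and the likelihood of \cite{JPG} and prove \eqref{old} with $c=\epsilon=0$, without self-similarity (Theorem \ref{lik}).

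The closest results for arbitrary operators concern point estimation. For a known ellipsoid, the use of a least favorable Gaussian prior goes back to Pinsker \cite{Pinsker} and Pilz \cite{Pilz}, and our quantity $r_n$ below is known to describe the minimax risk \cite{JN1,PWX}. Juditsky and Nemirovski \cite{JN2} adapt to $N$ convex sets in finite dimension after inflating the sample size by a factor logarithmic in $N$. This suggests an iterated logarithm as an upper bound for the price of adaptation. As far as we know, the exact price for each operator, and its attainment by a posterior, are new.

Several ideas are borrowed. Our selection rule is a weighted version of Lepski's method \cite{Lepski,Birge}, and the modulus of continuity is used as in \cite{Donoho}. The lower bound combines a change of measure as in \cite{BL} with the principle that superefficiency is confined to small sets \cite{BH}. Iterated logarithms are familiar from adaptive testing \cite{Spok}.

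Section 2 defines the rate and lists the assumptions needed for special cases. Section 3 states the results, Section 4 computes the rate in three examples, and Section 5 concludes. The proofs are in Section 6.

\section{Basic settings and assumptions}

\textbf{Notations:}
\begin{itemize}
\item For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm, and $\le$ is the order of quadratic forms.
\item $\PP_u$ and $\EE_u$ refer to \eqref{model} with truth $u$. In particular, $\PP_0$ corresponds to $\ud=0$.
\item The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$.
\item $\pi$ is the standard exponential law on $(0,\infty)$, and $\pi(\gamma',\gamma)=e^{-\gamma'}-e^{-\gamma}$.
\end{itemize}

\subsection{Preliminaries}
Let $\cC\phi_i=\lambda_i^2\phi_i$, where $(\phi_i)$ is an orthonormal basis and $\lambda_i>0$ decreases to zero. We normalize $\lambda_1=1$, which changes each norm $\|u\|_{\cH^s}=\|\cC^{-s/2}u\|$ only by a constant factor. Let $\Pi_k$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$.

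For a trace class operator $Q\ge0$, the prior $\cN(0,Q)$ has posterior $\cN(W_Qd,\Gamma(Q))$, where $W_Q=n\Gamma(Q)\cT^*$ and
\begin{equation}\label{post}
\Gamma(Q)=Q^{1/2}(I+nQ^{1/2}\cT^*\cT Q^{1/2})^{-1}Q^{1/2}=(I+nQ\cT^*\cT)^{-1}Q;
\end{equation}
see \cite[Proposition 3.1]{KVZ}. The first expression gives, for $c\ge1$,
\begin{equation}\label{facts}
\frac{Q}{1+n\|\cT Q^{1/2}\|^2}\le\Gamma(Q)\le Q,\quad \Gamma(cQ)\le c\,\Gamma(Q),\quad \frac{W_QW_Q^*}{n}\le\Gamma(Q).
\end{equation}

\begin{lemma}\label{gauss}
Let $Z\sim\cN(0,V)$ in $H$, $v\in H$ and $t,\delta>0$. Then
\[
\PP\big(\|Z\|>\sqrt{\Tr V}+\sqrt{2t\|V\|}\big)\le e^{-t},\qquad
\sqrt{\Tr V}\;\PP(\|Z-v\|\le\delta)\le\sqrt e\,\delta .
\]
\end{lemma}

Fix a radius $R>0$ and a confidence parameter $x\ge2$, and put $L_\gamma=R\,\cC^{\gamma/2}$.

\begin{definition}
For $\gamma>0$ and $t\ge1$, let
\begin{align}
r_n(\gamma)^2&=\sup\{\Tr\Gamma(L_\gamma PL_\gamma):P\ge0,\ \Tr P\le1\},\label{defr}\\
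\omega_n(\gamma,t)&=\sup\{\|u\|:R^{-2}\|u\|_{\cH^\gamma}^2+nt^{-1}\|\cT u\|^2\le1\}.\label{defo}
\end{align}
The \emph{adaptive rate} is
\begin{equation}\label{rate}
\epsilon_n(\gamma)=\inf_{0<\gamma'<\gamma}\max\Big\{r_n(\gamma'),\ \omega_n\Big(\gamma',\,x+\log\frac1{\pi(\gamma',\gamma)}\Big)\Big\}.
\end{equation}
When $R=1$ and $x=2$ we write $r_n^*$, $\omega_n^*$ and $\epsilon_n^*$.
\end{definition}

Formula \eqref{rate} balances two costs. Replacing $\gamma$ by $\gamma'$ wastes smoothness. Taking $\gamma'$ close to $\gamma$ raises the effective noise level, but only in the modulus $\omega_n$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item $r_n$, $\omega_n$ and $\epsilon_n$ are at most $R$ and are nonincreasing in $\gamma$. For $c\ge1$ we have $\omega_n(\gamma,t)\le\omega_n(\gamma,ct)\le\sqrt c\,\omega_n(\gamma,t)$, and replacing $R$ by $cR$ multiplies $r_n$ and $\omega_n$ by at most $c$.
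\item $(R^{-2}+n\|\cT\|^2)^{-1/2}\le\omega_n(\gamma,1)\le r_n(\gamma)$.
\item If $W$ is Hilbert--Schmidt and $\|u-W\cT u\|\le b$ on $B_\gamma(R)$, then
\[
r_n(\gamma)^2\le b^2+n^{-1}\|W\|_{HS}^2,\qquad \omega_n(\gamma,t)\le b+\sqrt{t/n}\,\|W\| .
\]
\end{enumerate}
\end{lemma}

\subsection{Assumptions}
Subsections 3.1 and 3.2 need no further assumption. The following are used only in Subsection 3.3 and in the examples.

\textbf{Assumption 1.} $\lambda_i\asymp i^{-p/h}$ for some $p,h>0$. We put $\alpha_0=h/(2p)$.

\textbf{Assumption 2.} Condition \eqref{link} holds for some $\Delta\ge1$.

\section{Posterior contraction}

\subsection{An empirical Bayes posterior for an arbitrary operator}
We first construct a prior for a given regularity. The important point is the last bound in \eqref{keyb}, which will allow many priors to be compared at once.

\begin{lemma}\label{key}
Let $\gamma>0$, $t\ge1$ and $\rho=\max\{r_n(\gamma),\omega_n(\gamma,t)\}$. The functional
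\[
\Psi(P)=\Tr\Gamma(L_\gamma PL_\gamma)-2\rho^2\Tr P
\]
attains its maximum over the trace class operators $P\ge0$. For any maximizer, $Q=L_\gamma PL_\gamma$ has finite rank and
\begin{equation}\label{keyb}
\sup_{u\in B_\gamma(R)}\|u-W_Q\cT u\|\le\sqrt2\rho,\qquad \Tr\Gamma(Q)\le\rho^2,\qquad\|\Gamma(Q)\|\le\frac{2\rho^2}{t}.
\end{equation}
\end{lemma}

Let $\cG$ consist of the points $g=-\log(1-l2^{-m})$ with $m\ge1$, $l$ odd and $0<l<2^m$. For such a point put
\[
t_g=x+2m,\qquad \rho_g=\max\{r_n(g),\omega_n(g,t_g)\}.
\]
Let $Q_g$ be given by Lemma \ref{key} for $(g,t_g)$. Let $\mu_g^d$ be the posterior under the prior $\cN(0,Q_g)$, and let $\hat u_g$ be its mean. We call $g$ \emph{accepted} if
\begin{equation}\label{accept}
\|\hat u_g-\hat u_{g'}\|\le5(\rho_g+\rho_{g'})\qquad\text{for all }g'\in\cG\text{ with }g'\le g .
\end{equation}
In a fixed enumeration of $\cG$, let $\hat g$ be the first accepted point with
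$\rho_{\hat g}\le2\inf\{\rho_g:g\text{ accepted}\}$. This infimum is positive by Lemma \ref{basic}(2). If no point is accepted, let $\hat g$ be the first point of $\cG$.

\begin{theorem}\label{upper}
For every bounded $\cT$, all $n,R>0$, $x\ge2$ and every $\gamma>0$,
\[
\sup_{\ud\in B_\gamma(R)}\EE_{\ud}\mu_{\hat g}^d\{u:\|u-\ud\|>46\,\epsilon_n(\gamma)\}\le e^{-x}.
\]
\end{theorem}

\subsection{Optimality of the rate}
For a procedure $\nu_n^d$, define its contraction radius by
\[
q_n(\gamma)=\inf\Big\{q\ge0:\sup_{\ud\in B_\gamma(R)}\EE_{\ud}\nu_n^d\{u:\|u-\ud\|>q\}\le e^{-x}\Big\}.
\]
Theorem \ref{upper} says that $q_n\le46\,\epsilon_n$ everywhere for $\mu_{\hat g}^d$.

\begin{theorem}\label{lower}
For every bounded $\cT$, all $n,R>0$, $x\ge2$ and every procedure, we have $q_n(\gamma)\ge r_n(\gamma)/6$ for all $\gamma>0$, and
\[
\pi\{\gamma>0:q_n(\gamma)\le\epsilon_n(\gamma)/K\}\le3e^{-xK^2/256}\qquad\text{for all }K\ge16 .
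\]
\end{theorem}

The first assertion, together with Lemma \ref{key} for $t=1$, confirms that $r_n(\gamma)$ is the minimax rate for known $\gamma$. In asymptotic form, our main result reads as follows.

\begin{theorem}\label{main}
Let $\cT$ be any bounded operator.
\begin{enumerate}
\item Let $\tau_n\to\infty$ arbitrarily slowly, and construct $\mu_{\hat g}^d$ with $R=x=\max\{2,\sqrt{\tau_n}\}$. Then, for all $\gamma,R_0>0$,
\[
\sup_{\ud\in B_\gamma(R_0)}\EE_{\ud}\mu_{\hat g}^d\{u:\|u-\ud\|>\tau_n\epsilon_n^*(\gamma)\}\to0 .
\]
\item For any sequence of procedures, the set of $\gamma$ for which it contracts over $B_\gamma(1)$ with a rate $o(\epsilon_n^*(\gamma))$ has Lebesgue measure zero.
\item For every $\gamma>0$, as $n\to\infty$,
\[
r_n^*(\gamma)\le\epsilon_n^*(\gamma)\lesssim r_n^*(\gamma)+\omega_n^*(\gamma,\log\log n)\lesssim\sqrt{\log\log n}\;r_n^*(\gamma).
\]
\end{enumerate}
\end{theorem}

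\begin{remark}\label{sharp}
Neither qualification in this theorem can be dropped. The null set in (2) may be nonempty, since a prior tuned to one $\gamma$ attains $r_n^*(\gamma)$, which can be $o(\epsilon_n^*(\gamma))$ by Theorem \ref{ex2}. The procedure in (1) must in general depend on $\tau_n$: there are $\cT$ and $\cC$ for which no sequence of procedures contracts over $B_\gamma(1)$ with rate $\epsilon_n^*(\gamma)$, in the sense of Definition 1, for both $\gamma=1$ and $\gamma=4$. This is proved in the Appendix.
\end{remark}

\subsection{The diagonal likelihood under a link condition}
Under Assumptions 1 and 2, the priors $\cN(0,\cC^\alpha)$ suffice, and neither $R$ nor $\tau_n$ has to be chosen. Fix $0<\underline\gamma<\overline\gamma$. We call an operator $S$ on $H$ with $\|S\|\le1$ \emph{admissible} if $S\cT$ induces an isomorphism of $\cH^s$ onto $\cH^{s+\Delta-1}$ for $s=1-\Delta$ and $s=\overline\gamma+\alpha_0$. By interpolation, it then does so for all intermediate $s$, with uniform bounds.

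\begin{remark}\label{adm}
Under the assumptions of \cite{JPG}, $S=I$ is admissible. Item (2) of their Assumptions 2 gives the norm equivalences. Item (6) with exponent $-1/2$ gives $\cH^{\alpha+\Delta-1}\subset\mathcal R((\cT\cC^\alpha\cT^*)^{1/2})=\cT\cH^\alpha$, which is surjectivity at the upper endpoint. At the lower endpoint the range is then closed and dense.

An admissible $S$ also exists under \eqref{link} alone. By the lower bound in \eqref{link}, the map $\cT u\mapsto c\,\cC^{(\Delta-1)/2}u$ is a contraction for small $c>0$. Extend it by continuity, and by zero on $\mathcal R(\cT)^\perp$.
\end{remark}

Put $z_i=(d,S^*\phi_i)$ and $s(\alpha)=2p(\alpha+\Delta-1)/h$. Let $\hat\alpha$ be the smallest maximizer over $[\underline\gamma+\alpha_0,\overline\gamma+\alpha_0]$ of
\[
\ell_n(\alpha)=-\frac12\sum_{i\ge1}\Big(\log\big(1+ni^{-s(\alpha)}\big)-\frac{n^2z_i^2}{i^{s(\alpha)}+n}\Big).
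\]
For $S=I$ this is the likelihood of \cite{JPG}, which originates in \cite{KSVZ}. In \cite{JPG} the maximizer is shifted by an amount that requires an upper bound on $\gamma$. We use no shift, and the bounds on $\gamma$ only delimit the search. Let $\tilde\mu_\alpha^d$ be the posterior in \eqref{model} under $\cN(0,\cC^\alpha)$.

\begin{theorem}\label{lik}
Let Assumptions 1 and 2 hold and let $S$ be admissible. For every $R>0$ there are $M,c>0$ such that, for all large $n$ and all $\gamma\in[\underline\gamma,\overline\gamma]$,
\[
\sup_{\ud\in B_\gamma(R)}\EE_{\ud}\tilde\mu_{\hat\alpha}^d\Big\{u:\|u-\ud\|>Mn^{-\frac{p\gamma}{h+2p(\gamma+\Delta-1)}}\Big\}\le M\exp\Big(-cn^{\frac{h}{h+2p(\gamma+\Delta-1)}}\Big).
\]
\end{theorem}

\section{Examples}

\subsection{Example 1--a one-sided stability estimate}
The first example recovers the usual minimax rate and shows that only half of \eqref{link} is needed to attain it.

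\begin{theorem}\label{ex1}
Let Assumption 1 hold, and let $\|u\|_{\cH^{-(\Delta-1)}}\lesssim\|\cT u\|$ on $H$ for some $\Delta\ge1$. Then, for every $\gamma>0$,
\[
\epsilon_n^*(\gamma)\lesssim n^{-\frac{p\gamma}{h+2p(\gamma+\Delta-1)}}.
\]
Under Assumption 2, both $r_n^*(\gamma)$ and $\epsilon_n^*(\gamma)$ have exactly this order. In particular, the rate in Theorem \ref{lik} is minimax.
\end{theorem}

\subsection{Example 2--a detector with a blind spot}
Let $H=L^2(\mathbb T)$, where the torus $\mathbb T$ is identified with $[-1/2,1/2)$, and let $\cC=(I-\partial_y^2)^{-1}$. Then $\cH^\gamma$ is the Sobolev space of order $\gamma$. For $\theta>0$, let $(\cT u)(y)=|y|^\theta u(y)$. Condition \eqref{link} fails: narrow bumps away from the origin force $\Delta=1$, and narrow bumps at the origin exclude it. Estimation in such spatially inhomogeneous problems is studied, up to logarithms, by Pensky \cite{Pensky}.

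\begin{theorem}\label{ex2}
For every $\gamma>0$, the rates have the following exact orders:
\[
\begin{array}{c|ccc}
&\theta<1/2&\theta=1/2&\theta>1/2\\ \hline
r_n^*(\gamma)&n^{-\gamma/(2\gamma+1)}&(\log n/n)^{\gamma/(2\gamma+1)}&n^{-\gamma/(2\gamma+2\theta)}\\
\epsilon_n^*(\gamma)&n^{-\gamma/(2\gamma+1)}&(\log n/n)^{\gamma/(2\gamma+1)}&(\log\log n/n)^{\gamma/(2\gamma+2\theta)}
\end{array}
\]
\end{theorem}

Taking $\gamma$ large shows that the exponent $1/2$ of $\log\log n$ in Theorem \ref{main}(3) cannot be lowered.

\subsection{Example 3--logarithmic stability}
For severely ill-posed problems, the deterministic modulus of stability alone determines the answer.

\begin{theorem}\label{ex3}
Let Assumption 1 hold. If $\omega_n^*(\gamma,1)\asymp(\log n)^{-\kappa}$ for some $\gamma,\kappa>0$, then $\epsilon_n^*(\gamma)\asymp r_n^*(\gamma)\asymp(\log n)^{-\kappa}$.
\end{theorem}

\section{Conclusions}

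Formula \eqref{rate} gives the optimal adaptive contraction rate for every bounded linear forward operator, and centered Gaussian priors with a data-driven regularity attain it. Under a link condition, the simpler procedure based on the diagonal likelihood is exactly minimax. We have not studied the numerical construction of the priors $Q_g$. We also do not know whether a hierarchical prior can attain \eqref{rate} for every operator.

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{gauss}}]
The first bound is the Gaussian concentration inequality for the $\|V\|^{1/2}$-Lipschitz map $w\mapsto\|V^{1/2}w\|$, combined with $\EE\|Z\|\le\sqrt{\Tr V}$. For the second, let $V\ne0$ have eigenvalues $a_i$. Then
\[
\PP(\|Z-v\|\le\delta)\le\sqrt e\;\EE e^{-\|Z-v\|^2/(2\delta^2)}\le\sqrt e\prod_i(1+a_i/\delta^2)^{-1/2}\le\frac{\sqrt e\,\delta}{\sqrt{\Tr V}}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{basic}}]
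For $\gamma'<\gamma$ we have $L_\gamma PL_\gamma=L_{\gamma'}P'L_{\gamma'}$, where $P'=\cC^{(\gamma-\gamma')/2}P\cC^{(\gamma-\gamma')/2}$ and $\Tr P'\le\Tr P$. So $r_n$ is nonincreasing. The rest of (1) follows from the definitions and \eqref{facts}.

The first inequality in (2) follows by taking a multiple of $\phi_1$ in \eqref{defo}. For $0\ne u\in\cH^\gamma$, the covariance $Q=R^2\|u\|_{\cH^\gamma}^{-2}\,u\otimes u$ is allowed in \eqref{defr}, and
\[
\Tr\Gamma(Q)=\frac{\|u\|^2}{R^{-2}\|u\|_{\cH^\gamma}^2+n\|\cT u\|^2}.
\]
This gives the second inequality.

For (3), $\Tr\Gamma(Q)$ is the smallest quadratic Bayes risk under $\cN(0,Q)$. If $Q=L_\gamma PL_\gamma$, the estimator $Wd$ has Bayes risk at most $b^2\Tr P+n^{-1}\|W\|_{HS}^2$. Finally, $\|u\|\le b+\|W\|\|\cT u\|$ on $B_\gamma(R)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{key}}]
Write $L=L_\gamma$ and $F=nL\cT^*\cT L$. For a trace class $P\ge0$ put $Q=LPL$,
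\[
X=(I+PF)^{-1},\qquad G=XP=P^{1/2}(I+P^{1/2}FP^{1/2})^{-1}P^{1/2}.
\]
Then $0\le G\le P$ and $I-GF=X$, and \eqref{post} gives
\begin{equation}\label{ident}
\Gamma(Q)=LGL,\qquad (I-W_Q\cT)L=LX .
\end{equation}
With $N=F^{1/2}PF^{1/2}$ we have $F^{1/2}GF^{1/2}=N(I+N)^{-1}\le I$, and hence $G^{1/2}FG^{1/2}\le I$. By \eqref{defo}, $L^2\le\omega_n(\gamma,t)^2(I+t^{-1}F)$. Therefore, for every such $P$,
\begin{equation}\label{dom}
G^{1/2}L^2G^{1/2}\le\omega_n(\gamma,t)^2(G+t^{-1}I).
\end{equation}

\textbf{Step 1: existence.} If $\Tr P>1$, then $\Tr\Gamma(Q)\le\rho^2\Tr P$ by \eqref{facts}, so $\Psi(P)<0=\Psi(0)$. We may thus restrict to $\Tr P\le1$. A maximizing sequence has a subsequence $P_l$ converging in the weak operator topology to some $P\ge0$, and $\Tr P\le\liminf\Tr P_l$. Since $\|L-L\Pi_k\|\to0$ and the traces are bounded, $LP_lL\to LPL$ in trace norm. The map $\Gamma$ is continuous in this norm by \eqref{post}, so $P$ is a maximizer. Every maximizer has $\Tr P\le1$, and hence $\Tr\Gamma(Q)\le\rho^2$.

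\textbf{Step 2: bias.} Let $P$ be a maximizer. The derivative of $G$ in a direction $Y$ is $XY(I-FG)=XYX^*$. So the derivative of $\Psi$ is $-\Tr(ZY)$, where $Z=2\rho^2I-X^*L^2X$. The directions $Y=v\otimes v$ give $Z\ge0$, that is, $\|LX\|\le\sqrt2\rho$. By \eqref{ident} this is the first bound in \eqref{keyb}.

\textbf{Step 3: operator norm.} The directions $Y=\pm P$ give $\Tr(ZP)=0$. As $Z,P\ge0$, it follows that $ZP=0$. The range of $P$ thus lies in the eigenspace of the compact operator $X^*L^2X$ for the eigenvalue $2\rho^2>0$, so $P$ has finite rank. From $PZP=0$ and \eqref{dom},
\[
2\rho^2P^2=GL^2G\le\rho^2(G^2+t^{-1}G).
\]
Taking norms and using $\|G\|\le\|P\|$, we get $2\|P\|^2\le\|P\|^2+\|P\|/t$. Hence $\|G\|\le\|P\|\le1/t$. A second use of \eqref{dom} gives $\|\Gamma(Q)\|=\|G^{1/2}L^2G^{1/2}\|\le2\rho^2/t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Let $\Omega$ be the event that $\|n^{-1/2}W_{Q_g}\eta\|\le3\rho_g$ for all $g\in\cG$. By \eqref{facts}, \eqref{keyb} and Lemma \ref{gauss},
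\[
\PP(\Omega^c)\le\sum_{g\in\cG}e^{-t_g}=e^{-x}\sum_{m\ge1}2^{m-1}e^{-2m}\le e^{-x}/5 .
\]
For the same reasons, for all $g$ and all data,
\begin{equation}\label{spread}
\mu_g^d\{u:\|u-\hat u_g\|>3\rho_g\}\le e^{-t_g}\le e^{-x}/5 .
\end{equation}

Let $\ud\in B_\gamma(R)$ and work on $\Omega$. For every grid point $g\le\gamma$ we have $\ud\in B_g(R)$, so $\|\hat u_g-\ud\|\le(\sqrt2+3)\rho_g\le5\rho_g$. All these points are therefore accepted, and $\rho_{\hat g}\le2\rho_g$ for each of them. Applying \eqref{accept} at the larger of $g$ and $\hat g$, we find
\[
\|\hat u_{\hat g}-\ud\|+3\rho_{\hat g}\le5(\rho_g+\rho_{\hat g})+5\rho_g+3\rho_{\hat g}\le26\rho_g .
\]
By \eqref{spread}, $\mu_{\hat g}^d$ gives mass at most $e^{-x}/5$ to $\{\|u-\ud\|>26\inf_{g\le\gamma}\rho_g\}$.

It remains to bound this infimum. Let $0<\gamma'<\gamma$ and $\delta=\pi(\gamma',\gamma)$. The interval $[1-e^{-\gamma'},1-e^{-\gamma}]\subset(0,1)$ has length $\delta$, so it contains a multiple of $2^{-m}$ for $m=\lceil\log_2(1/\delta)\rceil$. This gives $g\in\cG\cap[\gamma',\gamma]$ with
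\[
t_g\le x+2+2\log_2(1/\delta)\le3\big(x+\log(1/\delta)\big).
\]
Lemma \ref{basic}(1) now yields $\inf_{g\le\gamma}\rho_g\le\sqrt3\,\epsilon_n(\gamma)$. Since $26\sqrt3<46$, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
We drop the index $n$ from the rates. Let $\tilde u$ be drawn from $\nu_n^d$ given $d$, and let $\PP_u$ include this randomization. The function $q$ is nonincreasing, hence measurable. If $q(\gamma)<\infty$, then
\begin{equation}\label{succ}
\PP_u(\|\tilde u-u\|\le q(\gamma))\ge1-e^{-x}>0.864,\qquad u\in B_\gamma(R).
\end{equation}
The Cameron--Martin formula and the Cauchy--Schwarz inequality give, for every event $A$,
\begin{equation}\label{cm}
\PP_u(A)^2\le e^{n\|\cT u\|^2}\PP_0(A).
\end{equation}
In Steps 1 and 2 we may assume $q(\gamma)<\infty$.

\textbf{Step 1: $r(\gamma)\le6q(\gamma)$.} Take $Q=L_\gamma PL_\gamma$ as in \eqref{defr}, and draw the truth $u$ from $\cN(0,Q/4)$. By Markov's inequality, $u\in B_\gamma(R)$ with probability at least $3/4$. So $\|\tilde u-u\|\le q(\gamma)$ with probability at least $0.6$. Given $(d,\tilde u)$, the truth is Gaussian with covariance $\Gamma(Q/4)\ge\Gamma(Q)/4$. Lemma \ref{gauss} gives $0.3\sqrt{\Tr\Gamma(Q)}\le\sqrt e\,q(\gamma)$, which proves the claim.

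\textbf{Step 2: $\omega(\gamma,x)\le4q(\gamma)$.} Otherwise, halving a vector in \eqref{defo} gives $u\in B_\gamma(R)$ with $\|u\|>2q(\gamma)$ and $n\|\cT u\|^2\le x/4$. The event $A=\{\|\tilde u-u\|\le q(\gamma)\}$ implies $\|\tilde u\|>q(\gamma)$, so $\PP_0(A)\le e^{-x}$. Then \eqref{succ} and \eqref{cm} give $0.74\le e^{-3x/4}$, which is false.

\textbf{Step 3.} For $j\in\mathbb Z$ let
\[
E_j=\{\gamma:q(\gamma)\le\epsilon(\gamma)/K,\ 2^{-j-1}<\epsilon(\gamma)\le2^{-j}\},\qquad\delta_j=\pi(E_j).
\]
As $0<\epsilon\le R$, we have to bound $\sum_j\delta_j$. Consider only those $j$ with $\delta_j>0$. Choose $\gamma_j<\gamma_j'$ in $E_j$ with $\pi(\gamma_j,\gamma_j')\ge\delta_j/2$, and put $s_j=\log(2/\delta_j)$. By \eqref{rate},
\[
2^{-j-1}<\epsilon(\gamma_j')\le\max\{r(\gamma_j),\omega(\gamma_j,x+s_j)\}.
\]
Since $q(\gamma_j)\le2^{-j}/K\le2^{-j-4}$, Step 1 gives $r(\gamma_j)<2^{-j-1}$. Together with Step 2 and Lemma \ref{basic}(1), this shows that
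\begin{equation}\label{two}
2^{-j-1}<\omega(\gamma_j,x+s_j)\le4K^{-1}2^{-j}\sqrt{1+s_j/x}.
\end{equation}
Thus $s_j\ge xK^2/128\ge x$, and so
\begin{equation}\label{small}
\sqrt{\delta_j}\le\sqrt2\,e^{-xK^2/256}.
\end{equation}

By the first inequality in \eqref{two}, there is $u_j\in B_{\gamma_j}(R)$ with $\|u_j\|=2^{-j-2}$ and $n\|\cT u_j\|^2\le(x+s_j)/4\le s_j/2$. Let $A_j=\{\|\tilde u-u_j\|\le2^{-j-4}\}$. On $A_j$ we have $2^{j+4}\|\tilde u\|\in[3,5]$, so these events are disjoint. By \eqref{succ} and \eqref{cm},
\[
\PP_0(A_j)\ge0.74\,e^{-s_j/2}\ge\sqrt{\delta_j}/2 .
\]
Hence $\sum_j\sqrt{\delta_j}\le2$, and \eqref{small} gives $\sum_j\delta_j\le2\sqrt2\,e^{-xK^2/256}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(1) By Lemma \ref{basic}(1), $\epsilon_n(\gamma)\le R\sqrt{x/2}\,\epsilon_n^*(\gamma)=o(\tau_n\epsilon_n^*(\gamma))$. Moreover $x\to\infty$, and $R\ge R_0$ eventually. Apply Theorem \ref{upper}.

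(2) Take $R=1$ and $x=2$. At each $\gamma$ in question, Definition 1 with a slowly growing $M_n$ gives $q_n(\gamma)/\epsilon_n^*(\gamma)\to0$. So $\gamma\in\liminf_n\{q_n\le\epsilon_n^*/K\}$ for every $K\ge16$. By Fatou's lemma and Theorem \ref{lower}, this set has $\pi$-measure at most $3e^{-K^2/128}$. Let $K\to\infty$.

(3) The outer inequalities follow from Lemma \ref{basic}. For the middle one, take $R=1$ and $t=\log\log n$, and let $\rho$ and $W=W_Q$ come from Lemma \ref{key}. Then $\|W\|_{HS}^2\le n\rho^2$, $\|W\|^2\le2n\rho^2/t$ and $\rho\gtrsim n^{-1/2}$. Put $\gamma'=\gamma-1/\log n$, which is at least $\gamma/2$ for large $n$. Let $\Pi$ project onto the $\phi_i$ with $\lambda_i^{\gamma'}\ge n^{-1/2}$. For $u\in B_{\gamma'}(1)$ we have $\|\Pi u\|_{\cH^\gamma}\le e^{1/\gamma}$ and $\|u-\Pi u\|\le n^{-1/2}$. Hence
\[
\|u-W\cT u\|\le\sqrt2\,e^{1/\gamma}\rho+(1+\|W\|\|\cT\|)n^{-1/2}\lesssim\rho .
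\]
Since $2+\log(1/\pi(\gamma',\gamma))\lesssim t$, Lemma \ref{basic}(3) bounds both terms of \eqref{rate} at $\gamma'$ by a multiple of $\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of the last claim in Remark \ref{sharp}}]
Let $\lambda_i=1/i$, $i_1=2$ and $i_{l+1}=i_l^7$. Put $\cT\phi_i=i^{-3}\phi_i$ if $i$ is one of the $i_l$, and $\cT\phi_i=\phi_i$ otherwise. Consider $i=i_l$ and $n=i^{10}$, with $l\to\infty$. Lemma \ref{basic} with $W=\cT^{-1}\Pi_k$, for $k=i^4$ and $k=i-1$ respectively, gives
\[
\epsilon_n^*(1)\lesssim r_n^*(1/2)\lesssim i^{-2},\qquad\epsilon_n^*(4)\lesssim r_n^*(3)\lesssim i^{-3}.
\]
Suppose a sequence of procedures has both rates, and let $\tilde u$ be a draw from it. The second rate implies $\PP_0(\|\tilde u\|>i^{-2})\to0$. Let $u=a_li^{-2}\phi_i$, where $a_l\to\infty$ and $a_l\le i$. Then $u\in B_1(1)$ and $n\|\cT u\|^2=a_l^2$. If $a_l$ grows slowly enough, \eqref{cm} gives $\PP_u(\|\tilde u\|>i^{-2})\to0$. So $\|\tilde u-u\|\ge(a_l-1)i^{-2}$ with $\PP_u$-probability tending to one, contradicting the first rate.
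\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lik}}]
Put
\[
a=\frac{p(\Delta-1)}h,\qquad\beta=\frac{p\gamma}h,\qquad s_*=1+2\beta+2a,\qquad k=n^{1/s_*}.
\]
Then $s_*=s(\gamma+\alpha_0)$, and the claimed rate is $k^{-\beta}$. Let $|u|_b^2=\sum_ii^{2b}(u,\phi_i)^2$, so that $\|u\|_{\cH^\alpha}\asymp|u|_{p\alpha/h}$ uniformly for bounded $\alpha$. The normalization $\lambda_1=1$ is not used in this proof. All constants are uniform in $\gamma$ and $\ud\in B_\gamma(R)$. The exponent $s=s(\alpha)$ ranges over a compact interval with left endpoint $\underline s>1$. We write $\hat s=s(\hat\alpha)$.

Let $m=S\cT\ud$ and $f_i=\sqrt n(m,\phi_i)$. Then $|m|_{\beta+a}\lesssim1$ and $\sqrt nz_i=f_i+\zeta_i$, where $(\zeta_i)$ is centered Gaussian with covariance at most $I$. Define $w_i(s)=n/(i^s+n)$ and
\[
N(s)=\sum_iw_i(s),\quad\Lambda(s)=\sum_i\log(1+ni^{-s}),\quad B(s)=\sum_i(1-w_i(s))f_i^2 .
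\]
Abbreviate $w_i^*=w_i(s_*)$ and $\hat w_i=w_i(\hat s)$.

\textbf{Step 1: preliminary bounds.} Comparison with an integral gives $N(s_*)\le\Lambda(s_*)\lesssim k$. Since $1-w_i^*\le\min\{1,(i/k)^{s_*}\}\le(i/k)^{s_*-1}$, we have $B(s_*)\le k|m|_{\beta+a}^2\lesssim k$. Integration by parts gives
\begin{equation}\label{parts}
\Lambda(s)\ge\int_1^\infty\log(1+ny^{-s})\,dy\ge s(N(s)-1)-\log(1+n).
\end{equation}

Fix $\kappa>0$ with $(1+\kappa)^2<\underline s$. Let $\Omega$ be the event that $\sum_{i\le l}\zeta_i^2\le(1+\kappa)l+k$ for all $l\ge1$. For small $c>0$,
\[
\EE\exp\Big(c\sum_{i\le l}\zeta_i^2\Big)\le(1-2c)^{-l/2}\le e^{c(1+\kappa/2)l}.
\]
Markov's inequality and a sum over $l$ give $\PP(\Omega^c)\lesssim e^{-ck}$. As $w_i(s)\le1$ decreases in $i$, summation by parts shows that on $\Omega$, for all $s$,
\begin{equation}\label{abel}
\sum_iw_i(s)\zeta_i^2\le(1+\kappa)N(s)+k .
\end{equation}

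\textbf{Step 2: the maximizer.} We claim that on $\Omega$, for a constant $C$,
\begin{equation}\label{claim}
B(\hat s)\lesssim k,\qquad\hat s\ge s_*-2C/\log n .
\end{equation}
By the definition of $\hat\alpha$,
\begin{equation}\label{mle}
\Lambda(\hat s)-\Lambda(s_*)\le\sum_i(\hat w_i-w_i^*)(f_i+\zeta_i)^2 .
\end{equation}
Suppose $\hat s\le s_*$. Then $B(\hat s)\le B(s_*)$ and $0\le\hat w_i-w_i^*\le\min\{\hat w_i,1-w_i^*\}$. By \eqref{abel}, the right side of \eqref{mle} is at most
\[
(1+\kappa)^2N(\hat s)+(1+\kappa)k+(1+\kappa^{-1})B(s_*).
\]
With \eqref{parts} and $\log n\lesssim k$, this yields $N(\hat s)\lesssim k$. Since $N(\hat s)\ge\lfloor n^{1/\hat s}\rfloor/2$, we get $n^{1/\hat s}\lesssim n^{1/s_*}$, and \eqref{claim} follows.

Suppose $\hat s>s_*$. Then $w_i^*\ge\hat w_i$, and \eqref{mle} gives $\sum_i(w_i^*-\hat w_i)(f_i+\zeta_i)^2\le\Lambda(s_*)$. Hence
\[
B(\hat s)=B(s_*)+\sum_i(w_i^*-\hat w_i)f_i^2\le B(s_*)+2\Lambda(s_*)+2\sum_iw_i^*\zeta_i^2\lesssim k .
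\]
This proves \eqref{claim}. In particular, on $\Omega$ we have $p\hat\alpha/h\ge\sigma:=\beta+\frac12-C/\log n$. Note that $k^{-2\sigma}\lesssim k^{-1-2\beta}$, and that $2\sigma\ge1+\beta$ for large $n$.

\textbf{Step 3: bias.} Work on $\Omega$ and put $\hat\Gamma=\Gamma(\cC^{\hat\alpha})=(\cC^{-\hat\alpha}+n\cT^*\cT)^{-1}$. The posterior mean is $v+\sqrt n\,\hat\Gamma\cT^*\eta$, where $v=n\hat\Gamma\cT^*\cT\ud$ minimizes
\[
J(v)=n\|\cT(\ud-v)\|^2+\|v\|_{\cH^{\hat\alpha}}^2 .
\]
Define $v'\in\cH^{\hat\alpha}$ by $S\cT v'=\sum_i\hat w_i(m,\phi_i)\phi_i$. Admissibility and \eqref{link} give
\[
J(v)\le J(v')\lesssim\sum_i\big((1-\hat w_i)^2+n^{-1}i^{\hat s}\hat w_i^2\big)f_i^2=B(\hat s)\lesssim k .
\]
Thus $|\ud-v|_{-a}^2\lesssim k/n$ and $|v|_\sigma^2\lesssim k$. Splitting the coordinates at $k$,
\[
\|\ud-v\|^2\le k^{2a}|\ud-v|_{-a}^2+2k^{-2\beta}|\ud|_\beta^2+2k^{-2\sigma}|v|_\sigma^2\lesssim k^{-2\beta}.
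\]

\textbf{Step 4: noise and spread.} Define the deterministic operator $D$ by $D\phi_i=(i^{2\sigma}+ni^{-2a})^{-1}\phi_i$. On $\Omega$ we have $\hat\Gamma^{-1}\gtrsim D^{-1}$ by \eqref{link}, so $\hat\Gamma\lesssim D$. Splitting at $k$ gives $\|D\|\lesssim k^{-1-2\beta}$ and $\Tr D\lesssim k^{-2\beta}$.

The covariance of $Y=\sqrt nD^{1/2}\cT^*\eta$ is bounded by a multiple of the diagonal operator with entries $\min\{1,ni^{-2a-2\sigma}\}$. It therefore has norm $\lesssim1$ and trace $\lesssim k$. By Lemma \ref{gauss}, $\|Y\|^2\lesssim k$ with probability at least $1-e^{-k}$. On the intersection of this event with $\Omega$, the inequality $\hat\Gamma^2\le\|\hat\Gamma\|\hat\Gamma\lesssim\|D\|D$, applied to $\Pi_l\cT^*\eta$ with $l\to\infty$, gives
\[
\|\sqrt n\,\hat\Gamma\cT^*\eta\|^2\lesssim\|D\|\|Y\|^2\lesssim k^{-2\beta}.
\]
Finally, by Lemma \ref{gauss} with $t=k$, the posterior has mass at least $1-e^{-k}$ within a multiple of $k^{-\beta}$ of its mean. Combining this with Step 3 proves the theorem.
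\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ex1}}]
Take $a,\beta$ as in the preceding proof and $k=\lceil n^{1/(1+2\beta+2a)}\rceil$. As in Remark \ref{adm}, there is a bounded $S$ with $S\cT=\cC^{(\Delta-1)/2}$. The operator $W=\cC^{-(\Delta-1)/2}\Pi_kS$ satisfies $W\cT=\Pi_k$, $\|W\|\lesssim k^a$ and $\|W\|_{HS}^2\lesssim k^{1+2a}$. By Lemma \ref{basic}(3), $r_n^*(\gamma)+\omega_n^*(\gamma,k)\lesssim k^{-\beta}$. Now apply Theorem \ref{main}(3).

Under Assumption 2, take $Q=ck^{-1-2\beta}(\Pi_{2k}-\Pi_k)$. It is allowed in \eqref{defr} for small $c$, and $n\|\cT Q^{1/2}\|^2\lesssim1$. By \eqref{facts}, $r_n^*(\gamma)^2\gtrsim\Tr Q\asymp k^{-2\beta}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ex2}}]
Fix an integer $m>\gamma$. Divide $[-1/2,1/2)$ into $2k$ equal cells, and put $V_k=\sum_{l\le k}(k/l)^{2\theta}$. On each cell, let $J_ku$ be the polynomial of degree less than $m$ that best approximates $u$ in $L^2$ of the middle third of the cell. By scaling and the Bramble--Hilbert lemma,
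$\|u-J_ku\|\lesssim k^{-s}\|u\|_{\cH^s}$ for $s=0$ and $s=m$. By interpolation this holds uniformly for $0\le s\le m$.

The operator $Wf=J_k(|y|^{-\theta}f)$ is well defined because the middle thirds avoid the origin, and $W\cT=J_k$. It is an orthogonal sum of blocks of rank $m$, and the block of the $l$th cell from the origin has norm $\lesssim(k/l)^\theta$. Lemma \ref{basic}(3) gives
\begin{equation}\label{exup}
r_n^*(\gamma)^2\lesssim k^{-2\gamma}+V_k/n,\qquad\omega_n^*(s,t)\lesssim k^{-s}+k^\theta\sqrt{t/n}.
\end{equation}

Let $\psi_l$ be a rescaled copy of a fixed smooth bump, supported in the $l$th cell to the right of the origin, with $\|\psi_l\|=1$. Then $\|\psi_l\|_{\cH^s}\lesssim k^s$ uniformly for $0\le s\le m$. The functions $\cT\psi_l$ are orthogonal, with $\|\cT\psi_l\|\le(l/k)^\theta$. Choose $k$ with $k^{2\gamma}V_k\asymp n$, and put
\[
Q=cn^{-1}\sum_{l\le k}(k/l)^{2\theta}\psi_l\otimes\psi_l .
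\]
For small $c$ this is allowed in \eqref{defr}, and $n\|\cT Q^{1/2}\|^2\le1$. So \eqref{facts} and \eqref{exup} give $r_n^*(\gamma)\asymp k^{-\gamma}$. In the three cases, $V_k$ has order $k$, $k\log k$ and $k^{2\theta}$. This proves the first row of the table.

Next take $k=\lceil(n/t)^{1/(2s+2\theta)}\rceil$. Using \eqref{exup}, and a small multiple of $k^{-s}\psi_1$ in \eqref{defo}, we get
\[
\omega_n^*(s,t)\asymp(t/n)^{s/(2s+2\theta)},\qquad\text{uniformly for }1\le t\le n,\ \gamma/2\le s\le\gamma .
\]
Theorem \ref{main}(3) now gives the second row, except for the lower bound when $\theta>1/2$. For that bound let $\gamma_n=\gamma-(\log n)^{-1/2}$. If $\gamma'\ge\gamma_n$, then $\pi(\gamma',\gamma)\le(\log n)^{-1/2}$, so the maximum in \eqref{rate} is at least $\omega_n^*(\gamma,\frac12\log\log n)$, which has the required order. If $\gamma'<\gamma_n$, the maximum is at least
\[
\omega_n^*(\gamma_n,1)\gtrsim n^{-\gamma/(2\gamma+2\theta)}e^{c\sqrt{\log n}}
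\]
for some $c>0$, which is of larger order.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ex3}}]
Use the notation of the proof of Lemma \ref{key}, with $R=1$ and $\Tr P\le1$. The operator $G^{1/2}L\Pi_kLG^{1/2}$ has rank at most $k$, and by \eqref{dom} it is bounded by $\omega_n^*(\gamma,k)^2(G+k^{-1}I)$. Compressing to its range shows that its trace is at most $2\omega_n^*(\gamma,k)^2$. Also $\Tr(G^{1/2}L(I-\Pi_k)LG^{1/2})\le\lambda_{k+1}^{2\gamma}$. Hence
\[
r_n^*(\gamma)^2\le2\omega_n^*(\gamma,k)^2+\lambda_{k+1}^{2\gamma}.
\]
For $k=\lceil\sqrt n\,\rceil$ we have $\omega_n^*(\gamma,k)=\omega_{n/k}^*(\gamma,1)\asymp(\log n)^{-\kappa}$, while $\lambda_{k+1}$ decays polynomially in $n$. Theorem \ref{main}(3) gives the upper bounds, and Lemma \ref{basic}(2) gives the lower bounds.
\end{proof}

\end{document}
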